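# Tight Saturation Bounds and a Network-Independent Three-Level Encoder for Quantized Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We determine, up to constant factors, how many quantization levels keep distributed gradient descent with a zoom-in encoder free of saturation. The objectives are smooth and nonconvex, with bounded gradients, in arbitrary dimension. The network is fixed and doubly stochastic with weights bounded below, the gain is at most $1/2$, and the step-size and zoom-in parameter decay by the same power law. With these parameters fixed, the standard encoder needs $\Theta(\log n)$ levels on the worst undirected network of $n$ agents and $\Theta(n)$ on the worst directed one. Second-order prediction lowers these numbers to $\Theta(\log\log n)$ and $\Theta(\log n)$. Among finite-memory linear predictors, the number is bounded in $n$ if and only if the order is at least three. An explicit third-order encoder works with three levels on every such network, provided that the gain and the normalized step-size are below a network-independent constant. Under coordinatewise gradient bounds, it preserves the standard convergence bound of the unquantized method up to a constant factor.

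**key words:** *multiagent system, distributed nonconvex optimization, quantized communication, data rate*

## 1. Introduction

A common way to run a distributed algorithm over digital links is to transmit the difference between the current state and its last decoded value, divided by a shrinking zoom-in parameter. This scheme was developed for consensus [1], [2] and was then applied to convex optimization [3]–[5]. Yoshida, Hayashi, and Takai [6] applied it to nonconvex gradient descent. They reported a trade-off between the step-size and the quantization level, and left the design of an optimal encoder and more general topologies as future work. Wang et al. [7] recently obtained nonconvex rates for a broad class of compressors with limited range.

The central step in these analyses is to show that the quantizer never saturates, and the resulting conditions deteriorate as the network grows. The number of levels in [1] is of order $\sqrt n$ divided by a spectral margin. The level in [6] is linear in $n$ and grows with the dimension. Three levels are reached in [2] by reducing the gain, which gives a convergence exponent of order $\gamma^2/\sqrt n$ for a normalized spectral gap $\gamma$. The closest result known to us is the modulo quantizer of Lu and De Sa [8], which uses $O(\gamma^{-1}\log n)$ levels. Other methods avoid such conditions by using a vanishing gain [9] or by transmitting a real-valued scale [10]. These results leave open how much of the dependence on the network is real.

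This paper answers that question for all finite-memory linear predictors. Under the assumptions of Section 2, with all parameters other than $n$ fixed, the worst-case number of levels needed to exclude saturation is as follows.

| Order of the predictor | Undirected | Directed |
|---|---|---|
| 1 (including the encoder of [2], [3], [6]) | $\Theta(\log n)$ | $\Theta(n)$ |
| 2 | $\Theta(\log\log n)$ | $\Theta(\log n)$ |
| 3 or more | $\Theta(1)$ | $\Theta(1)$ |

The upper bounds do not depend on the dimension. The lower bounds hold for the actual rounding quantizer and for every prescribed smoothness constant, in sufficiently high dimension. They concern saturation and do not assert divergence. We also find the order of the trade-off considered in [6], and we construct a three-level encoder whose admissible gain and step-size do not depend on the network. The method is to estimate time differences of the powers of the weight matrix in the maximum norm, which avoids the inverse spectral gap.

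Several ingredients have antecedents. Predictive coding for consensus appears in [11], and extrapolation from widely spaced samples comes from Güntürk's sigma-delta modulators [12]. Worst-case sums of quantization errors were studied in the Euclidean norm in [13]. Lemma 1 combines binomial smoothing [14] with a quadratic mixing bound of the kind in [15]. Lemma 2 follows the entropy method for random walks [16]. We prove all the estimates that we use.

Section 2 describes the problem and the encoders. Section 3 proves the bounds on the level and the convergence rates. Section 4 evaluates them on a ring, and Section 5 gives conclusions.

## 2. Problem Formulation

We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ for the usual vector norms. For a matrix $X$, $[X]_i$ is its $i$-th row, $\|X\|$ is its spectral norm, and $\|X\|_\infty=\max_i\|[X]_i\|_1$. The $n\times n$ matrix with all entries $1/n$ is $J$. Logarithms are natural unless a base is shown.

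### 2.1 Nonconvex Optimization

A network of $n\ge2$ agents seeks a critical point of

$$F(w)=\sum_{i=1}^n f_i(w),\qquad w\in\mathbb R^p. \tag{1}$$

**Assumption 1:** Each $f_i$ is $L$-smooth and satisfies $\|\nabla f_i\|\le C_g$. Moreover, $F^*=\inf F>-\infty$.

Let $C_\infty\le C_g$ be a bound on $\|\nabla f_i\|_\infty$ for all $i$.

**Assumption 2:** The weight matrix $M=[a_{ij}]$ is doubly stochastic, its graph is strongly connected, and its nonzero off-diagonal entries are at least $\theta\in(0,1/4]$.

We call the network *undirected* if $M$ is symmetric. The term *directed* refers to the general case.

### 2.2 Distributed Quantized Algorithm

The quantizer $Q$ rounds each coordinate to the nearest integer, with ties toward zero, and clips the result to $[-K,K]$. It has $2K+1$ levels, and it *saturates* when an input coordinate exceeds $K+1/2$ in absolute value. Agent $i$ broadcasts $y_i[k]$, where

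$$\begin{aligned}
\hat w_i[k]&=\sum_{l=1}^{\ell}c_l\,w_i^Q[k-l],\\
y_i[k]&=Q\!\left(\frac{w_i[k]-\hat w_i[k]}{h[k]}\right),\\
w_i^Q[k]&=\hat w_i[k]+h[k]y_i[k],
\end{aligned}\tag{2}$$

and $w_i^Q[k]=0$ for $k<0$. Every receiver can compute $w_i^Q[k]$. The estimates are updated by

$$w_i[k+1]=w_i[k]-d\sum_{j=1}^n a_{ij}\big(w_i^Q[k]-w_j^Q[k]\big)-\alpha[k]\nabla f_i(w_i[k]).\tag{3}$$

The *order* $r$ of the predictor is the multiplicity of $s=1$ as a root of $\Phi(s)=1-\sum_l c_ls^l$. Thus $\Phi(s)=(1-s)^r\Psi(s)$ with $\Psi(1)\ne0$. The algorithm of [6] uses the *standard predictor* $\hat w_i[k]=w_i^Q[k-1]$, which has order one. We also consider

$$\hat w_i[k]=\tfrac{32}{25}w_i^Q[k-1]-\tfrac{8}{25}w_i^Q[k-6]+\tfrac1{25}w_i^Q[k-16].\tag{4}$$

This predictor has order three, because $\sum_l c_l=1$, $\sum_l lc_l=\sum_l l^2c_l=0$, and $\sum_l l^3c_l\neq0$.

Put $W=d(I-M)$, $P=I-W$, and $\sigma=\|P-J\|$. The mixing time $\tau$ is the least integer $\tau\ge16$ with $\|P^\tau-J\|_\infty\le1/2$.

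**Assumption 3:** The gain satisfies $0<d\le1/2$, and one of the following schedules is used with $H>0$.

- (P) $h[k]=H(k+1)^{-\delta}$ and $\alpha[k]=A(k+1)^{-\delta}$, where $0<\delta<1$ and $A>0$.
- (G) $h[k]=H2^{-k/(4\tau)}$ and $\alpha[k]=A=0$. This is average consensus.

The normalized step-size is

$$a=\frac1H\max\Big\{2AC_\infty,\ \max_i\|w_i[0]\|_\infty\Big\}.\tag{5}$$

The network enters our bounds through the following quantities.

| | $\Gamma_1$ | $\Gamma_2$ | $\Gamma_r$ for $r\ge3$ |
|---|---|---|---|
| Undirected | $\sqrt{\log n\,\log\tau}$ | $\log(3+\log n)$ | $1$ |
| Directed | $\sqrt\tau$ | $\log\tau$ | $1$ |

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the predictor and on $\delta$. Their values may change from line to line.

## 3. Convergence Analysis

We begin with two lemmas on the powers of $P$. The first holds on every network.

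**Lemma 1:** Under Assumptions 2 and 3, we have $\sigma<1$ and $\tau\le\lceil 2^{12}n^2/(d\theta)\rceil$. For $m=1,2,3$ and $j\ge0$,

$$\|W^mP^j\|_\infty\le C\,d^m(1+dj)^{-m/2}\,2^{-j/(2\tau)}.\tag{6}$$

*Proof:* Double stochasticity gives $x^\top Wx=\frac d2\sum_{l,m}a_{lm}(x_l-x_m)^2$. Jensen's inequality then gives $\|W^\top x\|^2\le2d\,x^\top Wx$. Since $d\le1/2$,

$$\|P^\top x\|^2\le\|x\|^2-x^\top Wx.\tag{7}$$

By connectivity, this implies $\sigma<1$.

Let $x^\top$ be a row of $P^j-J$, and put $q=\|x\|^2$ and $\mu=\|x\|_\infty$. Suppose $q>0$. Since $\|x\|_1\le2$, we have $\mu\ge q/2$. After a change of sign, some entry equals $\mu$. The entries sum to zero, so a simple path leads from this vertex to a first vertex with value below $\mu/2$. The path has at most $4q/\mu^2$ edges. The Cauchy–Schwarz inequality along it yields

$$x^\top Wx\ge\frac{d\theta}{2}\cdot\frac{\mu^4}{16q}\ge\frac{d\theta}{512}q^3.$$

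By (7), $q^{-2}$ increases by at least $d\theta/256$ at each step. Hence $q\le16(d\theta j)^{-1/2}$. For $j\ge2^{12}n^2/(d\theta)$, we obtain $\|x\|_1\le\sqrt{nq}\le1/2$.

For (6), write $P^j=\sum_t b_tM^t$, where $b$ is the binomial distribution with parameters $j$ and $d$. Then $WP^j=d\sum_t(b_t-b_{t-1})M^t$. Unimodality and Fourier inversion give

$$\|WP^j\|_\infty\le2d\max_tb_t\le\frac d\pi\int_{-\pi}^{\pi}e^{-jd(1-d)(1-\cos\varphi)}\,\mathrm d\varphi\le\frac{Cd}{\sqrt{1+dj}}.$$

Since $WJ=0$, we also have

$$W^mP^{j+t\tau}=W^mP^j(P^\tau-J)^t\qquad(t\ge0).\tag{8}$$

Therefore $\|W^mP^j\|_\infty\le\|WP^{\lfloor j/(2m)\rfloor}\|_\infty^m\,2^{-\lfloor j/(2\tau)\rfloor}$, which proves (6). □

On an undirected network, a time difference is also controlled by the growth of entropy. The total growth is at most $\log n$, however slowly the network mixes.

**Lemma 2:** Suppose in addition that $M$ is symmetric. Fix $i$, and let $\mathcal H_t\in[0,\log n]$ be the entropy of the probability vector $[P^t]_i$. For $1\le m\le j+1$,

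$$\big\|[WP^j]_i\big\|_1\le\frac{\sqrt{2(\mathcal H_{j+1}-\mathcal H_{j+1-m})}}{m}.\tag{9}$$

*Proof:* Let $\pi_t=[P^t]_i^\top$. Take $\xi$ with $\|\xi\|_\infty\le1$, and put $\xi_t=P^{j-t}\xi$. For every $0\le t\le j$, symmetry gives

$$[WP^j]_i\,\xi=\frac12\sum_{x,y}P_{xy}\big(\pi_t(x)-\pi_t(y)\big)\big(\xi_t(x)-\xi_t(y)\big).$$

The right-hand side is at most $\frac12\sqrt{U_tV_t}$ in absolute value, where, with $0/0=0$,

$$U_t=\sum_{x,y}P_{xy}\frac{(\pi_t(x)-\pi_t(y))^2}{\pi_t(x)+\pi_t(y)},$$

$$V_t=\sum_{x,y}P_{xy}\big(\pi_t(x)+\pi_t(y)\big)\big(\xi_t(x)-\xi_t(y)\big)^2.$$

Since $P_{xx}\ge1/2$, the expression

$$\pi_{t+1}(x)=(2P_{xx}-1)\pi_t(x)+\sum_{y\ne x}2P_{xy}\,\frac{\pi_t(x)+\pi_t(y)}2$$

is a convex combination. The concave function $\eta(u)=-u\log u$ satisfies

$$\eta\Big(\frac{u+v}2\Big)-\frac{\eta(u)+\eta(v)}2\ge\frac{(u-v)^2}{4(u+v)}.$$

Applying Jensen's inequality, summing over $x$, and symmetrizing in $x$ and $y$, we obtain $U_t\le2(\mathcal H_{t+1}-\mathcal H_t)$.

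Again because $P_{xx}\ge1/2$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_yP_{xy}(\xi_t(y)-\xi_t(x))\Big)^2\le\frac12\sum_yP_{xy}(\xi_t(y)-\xi_t(x))^2.$$

With squares of vectors taken entrywise, it follows that

$$V_t\le4\pi_t^\top\big(P\xi_t^2-(P\xi_t)^2\big)=4(Z_{t+1}-Z_t),$$

where $Z_t=\pi_t^\top(P^{j+1-t}\xi)^2\in[0,1]$.

Now sum over $t=j+1-m,\dots,j$ and use the Cauchy–Schwarz inequality. Both bounds telescope, so

$$m\big|[WP^j]_i\,\xi\big|\le\sqrt{2(\mathcal H_{j+1}-\mathcal H_{j+1-m})}.$$

Maximizing over $\xi$ proves (9). □

Let $s$ denote the unit delay on sequences that vanish for $k<0$. Give $\mathbb R^n$-valued sequences the norm $|u|_h=\sup_k\|u[k]\|_\infty/h[k]$. The induced norm of an operator $X=\sum_jX_js^j$ is

$$|X|_h=\sup_{i,k}\sum_{j=0}^k\big\|[X_j]_i\big\|_1\frac{h[k-j]}{h[k]}.$$

In particular, $|s|_h\le2$. Define $E_m=W^m(I-sP)^{-1}$ and $G_r=(1-s)^r(I-sP)^{-1}$.

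**Lemma 3:** Under Assumptions 2 and 3, $|E_m|_h\le Cd^{m-1}\Gamma_m$ for $m=1,2,3$. For each fixed $r\ge1$,

$$|G_r|_h\le C(1+d^{r-1}\Gamma_r),\qquad |WG_r|_h\le Cd\,\Gamma_{r+1}.\tag{10}$$

*Proof:* Put

$$S_m=\max_i\sum_{j<\tau}\big\|[W^mP^j]_i\big\|_1,\qquad T_m=\sup_j\,(j+1)\|W^mP^j\|_\infty.$$

Under (G), identity (8) gives $|E_m|_h\le S_m\sum_{t\ge0}2^{-t}2^{(t+1)/4}\le CS_m$.

Under (P), the ratio $h[k-j]/h[k]$ is at most $2$ for $j\le k/2$. By (8), these indices contribute at most $4S_m$. For $j>k/2$, we use $\|W^mP^j\|_\infty\le2T_m/(k+1)$ and $\sum_{t\le k}h[t]\le(k+1)h[k]/(1-\delta)$. Thus $|E_m|_h\le C(S_m+T_m)$ for both schedules.

Inequality (6) gives

$$S_1+T_1\le C\sqrt\tau,\qquad S_2\le Cd\log\tau,\qquad T_2\le Cd,\qquad S_3+T_3\le Cd^2.$$

This settles the directed case and the case $m=3$.

Now let $M$ be symmetric. Lemma 2 with $m=j+1$ gives $T_1\le\sqrt{2\log n}$, and therefore

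$$\|W^2P^j\|_\infty\le\|WP^{\lfloor j/2\rfloor}\|_\infty^2\le\frac{8\log n}{(j+1)^2}.$$

Using (6) for $j\le(\log n)/d$ and this bound for larger $j$, we obtain $S_2\le Cd\log(3+\log n)$.

The quantity $\|[WP^j]_i\|_1$ is nonincreasing in $j$. By (9) with $m=2^l$, its sum over $2^{l+1}-1\le j<2^{l+2}-1$ is at most $2\sqrt{2(\mathcal H_{2^{l+1}}-\mathcal H_{2^l})}$. Only $O(\log\tau)$ such blocks are needed, and their entropy increments add up to at most $\log n$. The Cauchy–Schwarz inequality gives $S_1\le C\sqrt{\log n\log\tau}$.

Finally, $(1-s)I=(I-sP)-sW$ implies

$$G_1=I-sE_1,\qquad(1-s)E_m=W^m-sE_{m+1}.\tag{11}$$

Hence $G_2=(1-s)I-sW+s^2E_2$, and

$$G_3=(1-s)^2I-s(1-s)W+s^2W^2-s^3E_3.$$

Together with $WE_m=E_{m+1}$, $\|W\|_\infty\le2d$, and $G_r=(1-s)^{r-3}G_3$ for $r\ge3$, these identities prove (10). □

Our first theorem gives sufficient quantization levels. None of its conditions involves $p$ or $L$.

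**Theorem 1:** Under Assumptions 1–3, a predictor of order $r\ge1$ never causes saturation if

$$K\ge C(1+a\Gamma_r+d\,\Gamma_{r+1}).\tag{12}$$

Moreover, there is $c_*\in(0,1/2]$, depending only on $\delta$, with the following properties.

1. The standard predictor never causes saturation if $a\Gamma_1\le c_*K$ and $d\,\Gamma_2\le c_*K$.
2. The predictor (4) with $K=1$ never causes saturation if $a\le c_*$ and $d\le c_*$.

*Proof:* Consider the algorithm without clipping, that is, with $K=\infty$. If its quantizer inputs never exceed $K+1/2$ in absolute value, then the algorithm with level $K$ follows the same trajectory and does not saturate.

Fix one of the $p$ coordinates. Let $x$, $z$, $y$, $v$, and $g$ collect that coordinate of $w_i$, $w_i^Q$, $y_i$, $w_i-\hat w_i$, and $\nabla f_i(w_i)$ over the agents. Put $\varepsilon=z-x$, $u[0]=x[0]$, and $u[k+1]=-\alpha[k]g[k]$. Then $|\varepsilon|_h\le1/2$ and $|u|_h\le a$. Equation (3) becomes

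$$(I-sP)x=u-sW\varepsilon,\qquad(I-sP)z=u+(1-s)\varepsilon.\tag{13}$$

By (2), we have $hy=\Phi z$ and $v=\Phi x+(\Phi-1)\varepsilon$. Therefore

$$v=(\Phi-1)\varepsilon+\Psi G_r(u-sW\varepsilon),\qquad hy=\Psi G_ru+\Psi G_{r+1}\varepsilon.\tag{14}$$

Lemma 3 yields

$$\frac{\|v[k]\|_\infty}{h[k]}\le\frac12\sum_{l\le\min\{\ell,k\}}|c_l|\frac{h[k-l]}{h[k]}+C(a\Gamma_r+d\,\Gamma_{r+1}).\tag{15}$$

The first term is at most $C$, which proves (12).

For the standard predictor, the first term is at most $1$. If $c_*$ is small, the right-hand side is then at most $1+K/2\le K+1/2$.

For the predictor (4) and $k\ge47$, we have $h[k-16]/h[k]\le3/2$. The first term of (15) is then at most $\frac12\cdot\frac{41}{25}\cdot\frac32=1.23$, and the total is at most $3/2$ if $c_*$ is small. For $k\le46$, as long as all earlier messages are zero,

$$\|v[k]\|_\infty=\Big\|\sum_{t\le k}u[t]\Big\|_\infty\le47^2a\,h[k].$$

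This is at most $h[k]/2$ for small $c_*$. By induction, all messages up to time $46$ are zero, and no saturation occurs there either. □

For the converse, we show that nonconvex objectives can generate an arbitrary pattern of gradients even when $L$ is small. Quantization in auxiliary coordinates moves successive iterates far apart, so their gradients can be chosen independently.

**Lemma 4:** There is an absolute constant $c_0>0$ with the following property. Fix a network, a predictor, $d$, a schedule (P), $C_g,L>0$, and an integer $N\ge1$. Let $k_0$ be sufficiently large. Let $g_i[k]$, $0\le k\le k_0+N$, be any numbers in $[-c_0C_g,c_0C_g]$ that vanish for $k\le k_0$. Then there are a dimension $p$ and objectives satisfying Assumption 1 such that the trajectory with $K=\infty$ and $w_i[0]=0$ satisfies $[\nabla f_i(w_i[k])]_1=g_i[k]$ for all $i$ and all $k\le k_0+N$.

*Proof:* Take a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1/3,\infty)$. Put $b(w)=[w]_1\chi(\|w\|/R)$. Its gradient at $0$ is the first unit vector. In every dimension, $\|\nabla b\|\le C_\chi$ and $\|\nabla^2b\|\le C_\chi/R$ for an absolute constant $C_\chi$. Set $c_0=1/(2C_\chi)$ and $R=C_g/L$.

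We first prescribe the gradients and run (2) and (3). The first coordinate uses $g_i[k]$. For each agent $j$ and each $l\in\{k_0,\dots,k_0+N-1\}$, add a block of

$$m=\big\lceil\big(R/(d\theta\,h[k_0+N])\big)^2\big\rceil$$

coordinates. On each of them, every agent other than $j$ has gradient zero, and agent $j$ has the constant gradient $-\kappa_l$, where

$$\kappa_l=\frac{h[l-1]}{2\sum_{t<l-1}\alpha[t]}\le\frac{H}{2A(l-1)}.$$

The ratio $\sum_{t<k}\alpha[t]/h[k]$ is strictly increasing in $k$. Hence all messages in this block vanish before time $l$, and at time $l$ only agent $j$ sends nonzero values, which are positive. Consequently, an agent $i\ne j$ with $a_{ij}>0$ has value $0$ throughout the block up to time $l$, and values at least $d\theta h[l]$ at time $l+1$. Every agent $i$ has such a neighbor $j$. Thus each $w_i[k]$ with $k_0<k\le k_0+N$ is at distance at least $R$ from all earlier iterates of agent $i$.

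Let $\zeta_i$ be the constant vector of auxiliary gradients of agent $i$. Since $m=O(k_0^{2\delta})$, we have $\|\zeta_i\|=O(k_0^{\delta-1})$. For large $k_0$, this is at most $\min\{C_g/2,\sqrt{L/2}\}$. Choose a bounded smooth function $\psi$ with $|\psi'|,|\psi''|\le1$ that is the identity on an open interval containing all the values $\zeta_i^\top w_i[k]$, $k\le k_0+N$. Define

$$f_i(w)=\psi(\zeta_i^\top w)+\sum_{k=k_0+1}^{k_0+N}g_i[k]\,b(w-w_i[k]).$$

The summands have disjoint supports, and each support contains no other iterate up to time $k_0+N$. Hence $f_i$ is bounded, satisfies $\|\nabla f_i\|\le C_g$ and $\|\nabla^2f_i\|\le L$, and has the prescribed gradients along the trajectory. □

We now state the main result.

**Theorem 2:** Use schedule (P), let $w_i[0]=0$, and fix $\delta$, $\theta$, $C_g>0$, and $L>0$.

1. Fix also $A$, $H$, $d\in(0,1/2]$, and a predictor of order $r\ge1$. Let $K_{\rm U}(n)$ be the least $K\ge1$ that excludes saturation for all undirected $n$-agent networks, all dimensions, and all objectives satisfying Assumptions 1 and 2. Define $K_{\rm D}(n)$ likewise for directed networks. As $n\to\infty$,

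$$\big(K_{\rm U}(n),K_{\rm D}(n)\big)=\begin{cases}\big(\Theta(\log n),\ \Theta(n)\big)&\text{if }r=1,\\ \big(\Theta(\log\log n),\ \Theta(\log n)\big)&\text{if }r=2,\\ \big(\Theta(1),\ \Theta(1)\big)&\text{if }r\ge3.\end{cases}$$

2. For the standard predictor on undirected networks, there are $c_1,C_1,n_0>0$, depending only on $\delta$ and $\theta$, such that the following holds whenever $n\ge n_0$, $K\ge1$, and $1/n\le d\le\min\{1/2,\,c_*K/\Gamma_2\}$. Saturation never occurs if

$$A\le c_1\frac{KH}{C_g\log n},$$

and it occurs for some network and objectives if

$$A\ge C_1\frac{KH}{C_g\log n}.$$

*Proof:* Take $C_\infty=C_g$, so that $a=2AC_g/H$. The sufficiency statements follow from Theorem 1 and the bound on $\tau$ in Lemma 1. It remains to prove necessity for $r=1,2$.

Fix a network, an agent $i$, and an integer $T\ge1$. Put

$$\Lambda=\sum_{j=1}^T\big\|[W^rP^j]_i\big\|_1.$$

Let $N=T+r+2$ and $k_*=k_0+N$. In the first coordinate, prescribe

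$$u[k_*-r-j]=c_0C_g\,\alpha[k_*]\operatorname{sgn}\big([(-W)^rP^j]_i^\top\big),\qquad j=1,\dots,T,$$

and let $u$ vanish at all other times up to $k_*$. Since $\alpha$ is decreasing, Lemma 4 realizes this input when $k_0$ is large. By (11), the coefficient of $s^{r+j}$ in $G_r$ is $(-W)^rP^j$. Therefore

$$(G_ru)_i[k_*]=\tfrac12c_0a\Lambda\,h[k_*].$$

Write $\Psi(s)=\Psi(1)+(1-s)\Psi_1(s)$. Then (14) becomes

$$hy=\Psi(1)G_ru+G_{r+1}(\Psi_1u+\Psi\varepsilon).$$

If the algorithm with level $K$ does not saturate, it agrees with the unclipped one, and $|y_i[k_*]|\le K$. Lemma 3 then gives

$$K\ge ca\Lambda-C(1+a)(1+d^r\Gamma_{r+1}).\tag{16}$$

We bound $\Lambda$ from below on three networks. Suppose that $\xi$ has entries of modulus one and that $W\xi=\lambda\xi$ holds at all vertices within distance $j+r-1$ of $i$. Then

$$\big\|[W^rP^j]_i\big\|_1\ge|\lambda|^r|1-\lambda|^j.\tag{17}$$

For $j\ge1/d$, we choose an angle $\varphi\in[\frac12(dj)^{-1/2},(dj)^{-1/2}]$. Below, $\iota$ is the imaginary unit. In each case $\operatorname{Re}\lambda\le d\varphi^2/2\le1/(2j)$, so that $|1-\lambda|^j\ge1/2$.

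*Undirected ring, $r=1$.* Give each edge weight $1/3$, and let $\xi_x=e^{\iota\varphi x}$. For $j\le T=\lfloor n^2/(40d)\rfloor$, the angle can be taken in $(2\pi/n)\mathbb Z$. Then $\lambda=\frac{2d}3(1-\cos\varphi)\ge c/j$. Summing (17) gives $\Lambda\ge c\log n$ for large $n$, uniformly in $d$.

*Directed ring, $r=1,2$.* Let $a_{xx}=a_{x,x+1}=1/2$, and use the same $\xi$ and $T$. Now $\lambda=\frac d2(1-e^{\iota\varphi})$, so $|\lambda|\ge c\sqrt{d/j}$. For fixed $d$, we obtain $\Lambda=\Omega(n)$ if $r=1$, and $\Lambda=\Omega(\log n)$ if $r=2$.

*Undirected binary tree, $r=2$.* Fill a binary tree with $n$ vertices level by level, and give each edge weight $1/4$. The levels $0,\dots,D$ are full for $D=\lfloor\log_2(n+1)\rfloor-1$. Take $i$ at depth $\lfloor D/2\rfloor$, put $T=\lfloor D/2\rfloor-2$, and let $\xi_x=e^{\iota\varphi\operatorname{depth}(x)}$. At depths $1,\dots,D-1$, the relation $W\xi=\lambda\xi$ holds with

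$$\lambda=\tfrac d4\big(3-2e^{\iota\varphi}-e^{-\iota\varphi}\big).$$

Since $|\lambda|\ge\frac d4\sin\varphi\ge c\sqrt{d/j}$, we obtain $\Lambda=\Omega(\log\log n)$ for fixed $d$.

In all cases, the remaining weight is placed on the diagonal, and $\Gamma_{r+1}=o(\Lambda)$. Thus (16) proves part 1.

For part 2, use the undirected ring. For large $n$, the term $Ca(1+d\,\Gamma_2)$ in (16) is at most half of $ca\Lambda$. Since $d\,\Gamma_2\le c_*K$ and $K\ge1$, absence of saturation implies $a\log n\le CK$. □

The last theorem converts these bounds into convergence rates. Put $\bar w[k]=\frac1n\sum_iw_i[k]$.

**Theorem 3:** Suppose that Assumptions 1–3 hold and that no saturation occurs, as under any of the conditions of Theorem 1.

1. Use schedule (P) with $AL\le1$ and $w_i[0]=0$, and put $B=C_g+d\sqrt p\,H/A$. For every $N\ge1$,

$$\sum_{k<N}\alpha[k]\Big\|\frac{\nabla F(\bar w[k])}n\Big\|^2\le\frac{2(F(0)-F^*)}n+\Big(\frac{LB}{1-\sigma}\Big)^2\sum_{k<N}\alpha[k]^3.\tag{18}$$

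The agents reach consensus. If $\delta>1/3$, then also $\nabla F(w_i[k])\to0$ for every $i$.

2. Under schedule (G),

$$\max_i\|w_i[k]-\bar w[0]\|_\infty\le C(a+\Gamma_1)H\,2^{-k/(4\tau)}.\tag{19}$$

*Proof:* Let $X[k]^2=\frac1n\sum_i\|w_i[k]-\bar w[k]\|^2$. From (13), $\|W\|\le2d$, and $\|w_i^Q[k]-w_i[k]\|\le\sqrt p\,h[k]/2$, we have $X[k+1]\le\sigma X[k]+B\alpha[k]$. Since $X[0]=0$,

$$X[k]\le B\sum_{j<k}\sigma^{k-1-j}\alpha[j]\longrightarrow0.$$

The Cauchy–Schwarz inequality and the monotonicity of $\alpha$ give

$$\sum_{k<N}\alpha[k]X[k]^2\le\frac{B^2}{(1-\sigma)^2}\sum_{k<N}\alpha[k]^3.$$

Quantization does not affect the average, which satisfies $\bar w[k+1]=\bar w[k]-\frac{\alpha[k]}n\sum_i\nabla f_i(w_i[k])$. For the $L$-smooth function $f=F/n$, the condition $\alpha[k]L\le1$ therefore gives

$$f(\bar w[k+1])\le f(\bar w[k])-\frac{\alpha[k]}2\|\nabla f(\bar w[k])\|^2+\frac{\alpha[k]L^2}2X[k]^2.$$

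Summation proves (18).

If $\delta>1/3$, the right-hand side of (18) is bounded in $N$. Since $\sum_k\alpha[k]=\infty$, we have $\liminf_k\|\nabla f(\bar w[k])\|=0$. This norm changes by at most $LC_g\alpha[k]$ per step. For any $\epsilon>0$, each sufficiently late passage from below $\epsilon$ to above $2\epsilon$ thus adds a fixed positive amount to the left-hand side of (18). There are only finitely many such passages, so $\nabla f(\bar w[k])\to0$. Consensus and smoothness give $\nabla F(w_i[k])\to0$.

For part 2, (13) gives

$$x[k]-Jx[0]=(P^k-J)x[0]-(sE_1\varepsilon)[k].$$

Now use $\|P^k-J\|_\infty\le2\cdot2^{-\lfloor k/\tau\rfloor}$ and Lemma 3. □

Without quantization, the same argument gives the standard bound, which is (18) with $B=C_g$. Now take the predictor (4) with $K=1$, $d=c_*$, and $H=2AC_\infty/c_*$. Then $B=C_g+2\sqrt p\,C_\infty$. For objectives specified by a coordinatewise gradient bound, $C_g=\sqrt p\,C_\infty$, and so $B=3C_g$.

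The smaller gain also costs only a constant factor. Let $\gamma$ be the value of $1-\sigma$ at $d=1/2$. Convexity of the norm gives $1-\sigma\ge2d\gamma$. Hence three levels reproduce the unquantized bound for gain $1/2$, up to a factor that depends only on $\delta$.

**Remark 1:** The bounds of Lemma 3 are sums of absolute values of scalar coefficients, so they also apply to vector signals in the Euclidean norm. For $r\ge3$, $w_i[0]=0$, and $H=AC_g/\sqrt p$, equation (14) shows that the unclipped messages satisfy $\|y_i[k]\|\le C\sqrt p$. This ball contains $2^{O(p)}$ integer points. Thus $O(p)$ bits per message give (18) with $B\le\frac32C_g$, at any gain $d\le1/2$ and on every network satisfying Assumption 2.

**Remark 2:** For $r\ge3$, the dependence of (12) on the step-size cannot be improved by any encoder that observes only the agent's estimates and keeps the error within $h[k]/2$. Indeed, for $p=1$ and $w_i[0]=0$, the value $w_i[1]$ ranges over an interval of length $2AC_g$ as the objective varies. This forces $2K+1\ge2AC_g/H$.

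A predictor of order zero admits no finite level in Theorem 2. On a fixed network, (13) and Lemma 3 give $(1-s)z=O(h)$, and hence $hy=\Phi(1)z+O(h)$. The average of $z/h$ is arbitrarily large when all objectives have the same nonzero slope on a long interval.

**Remark 3:** Theorem 2 of [6] also assumes $(1-\theta/(4n^2))(5/4)^{\delta}\le1$ with $\delta>1/2$. This fails for every $n\ge2$, since the left-hand side exceeds $\frac{15}{16}\sqrt{5/4}>1$. Theorem 1 supplies a three-level guarantee for that algorithm without this hypothesis.

## 4. Example

We evaluate the bounds analytically on the undirected ring with weights $1/3$. Here $\gamma=\Theta(n^{-2})$, and Lemma 1 gives $\tau=O(n^2/d)$.

First, let $d$ and $a$ be fixed. The spectral bound of [1] is of order $n^{5/2}$ levels, and that of [8] is of order $n^2\log n$. By the proof of Theorem 2, the standard predictor needs $\Theta(\log n)$ levels on this ring. A message therefore takes $\log_2\log n+O(1)$ bits per coordinate. A predictor of order three needs $O(1)$ bits per coordinate.

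Next, consider three-level consensus from initial values in $[-1,1]$. The numbers of iterations guaranteed to reach accuracy $\epsilon$ are as follows.

| Method | Iterations |
|---|---|
| Standard predictor, analysis of [2] | $O(n^{9/2}\log(n/\epsilon))$ |
| Standard predictor, Theorems 1 and 3 | $O(n^2\log\log n\,\log(n/\epsilon))$ |
| Predictor (4), Theorems 1 and 3 | $O(n^2\log(n/\epsilon))$ |
| No quantization | $O(n^2\log(1/\epsilon))$ |

On a general undirected network, $\|P^k-J\|_\infty\le\sqrt n\,\sigma^k$ gives $\tau=O(\log n/(d\gamma))$. The three-level exponent $\gamma^2/\sqrt n$ of [2] thus improves to $\Omega(\gamma/(\log n\log\log n))$ with the same encoder, and to $\Omega(\gamma/\log n)$ with the predictor (4).

## 5. Conclusions

For distributed gradient descent on fixed doubly stochastic networks under Assumptions 1–3, we determined the worst-case order of the quantization level that excludes saturation, for every finite-memory linear predictor. The standard encoder has an unavoidable logarithmic cost on undirected networks and a linear cost on directed networks. Third-order prediction is necessary and sufficient to remove the dependence on the network size, and it can be implemented with three levels.

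Two questions remain open. We have not shown that the term $d\log\log n$ for the standard encoder is necessary when the normalized step-size tends to zero. Our lower bounds also use a dimension that grows with the network, so the required level may be smaller when both the dimension and the smoothness constant are fixed.
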